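# A Short Proof of the Excess Risk Bounds for Stochastic Compositional Gradient Descent Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Wei, Yang and Ying (2023) gave dimension-independent excess risk bounds of order $1/\sqrt n+1/\sqrt m$ for the compositional algorithms SCGD and SCSC, trained on $n$ outer and $m$ inner examples. We give a short, self-contained proof under weaker assumptions on the problem. An exchange of two data points relates stability to generalization and treats inner and outer examples alike. The convex case then needs only monotonicity of the gradient, and the strongly convex case needs no stability analysis of the iterates.

We obtain the strongly convex theorem as stated. The convex theorem needs two corrections, and we give a counterexample for each. The iteration count must be set by $\min(n,m)$ instead of $\max(n,m)$, and SCSC needs a warm start or a different averaging parameter. With these corrections we recover all the stated rates and iteration exponents.

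## 1 Introduction

Stochastic compositional optimization (SCO) is the problem
$$
\min_{x\in\mathcal X}\ F(x)=\mathbb E_\nu\big[f_\nu\big(\mathbb E_\omega[g_\omega(x)]\big)\big],\tag{1}
$$
where $\mathcal X\subseteq\mathbb R^p$ is closed and convex, and $g_\omega:\mathbb R^p\to\mathbb R^d$ and $f_\nu:\mathbb R^d\to\mathbb R$ are differentiable. It arises in policy evaluation, risk-averse optimization and AUC maximization. Two standard algorithms, SCGD (Wang et al., 2017) and SCSC (Chen et al., 2021), follow the inner expectation with a moving average.

Their generalization was first studied by Yang et al. (2023), cited below as [Y] with the numbering of the arXiv version. The main results of [Y] are the excess risk bounds in its Theorems 4 and 7. The proof separates the two levels of (1). For the inner level it bounds a vector-valued deviation, by expanding a second moment and resampling pairs of examples. It then proves stability by cases, according to which kind of example was replaced and whether that example is drawn. The case analysis is repeated under strong convexity.

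**Our Contributions.** We do not separate the levels. We use instead that replacing one example changes the *gradient of the whole empirical risk* by $O(1/n)$ or $O(1/m)$.

- This fact and one exchange of variables show that stability implies generalization (Theorem 1). No vector-valued deviation has to be estimated.
- The same fact gives the convex bound through a single stability recursion (Theorems 2–4), and the strongly convex bound through the empirical minimizer (Theorem 6). These proofs use neither co-coercivity nor smoothness of the composition. Only the empirical risk, not each summand, has to be convex.
- As a dimension-independent statement, [Y, Theorem 4] is false in two respects (Proposition 1). Theorem 4 is its corrected form, with the original step sizes. A supplementary argument, using the smoothness assumed in [Y], handles SCSC without a warm start and lowers both convex iteration counts (Theorem 5).

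### 1.1 Related Work

**Stochastic Compositional Optimization.** Our tracking estimate, Lemma 2, is a version of those of Wang et al. (2017) and Chen et al. (2021). The $O(1/m)$ bias of a nested sample average with smooth outer function appears in Hu et al. (2020). After [Y], Pan et al. (2024) treated $K$ levels, with a variance term for each inner level, and noted the benefit of a large initial batch. Chen et al. (2024) refined the generalization analysis and studied black-box variants. Pan et al. (2025) studied a wider class of estimators.

**Algorithmic Stability and Generalization.** The stability method comes from Bousquet and Elisseeff (2002) and Hardt et al. (2016). The pairwise resampling in [Y] follows Bousquet et al. (2020) and Lei (2023). We replace it by the exchange behind covariance formulas of Efron–Stein type (Chatterjee, 2008). Futami and Fujisawa (2026) also telescope through hybrid samples for objectives that are not averages, and bound the increments by mutual information.

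The use of monotonicity in place of co-coercivity is taken from Bassily et al. (2020). Closely related bounds for biased gradient methods on ordinary sample averages are given by Zeng and Lei (2026) and Zeng et al. (2026). The stability of strongly convex minimizers and the unseen coordinates in our counterexamples come from Shalev-Shwartz et al. (2010). Amir et al. (2021) use nonsmooth losses to steer gradient descent toward such coordinates. The proof of Theorem 5 uses proximal points of weakly convex functions, as does Lei (2023).

**Organization of the Paper.** Section 2 gives the setting, Section 3 states the bounds, and Section 4 concludes. Appendices A–D contain the whole proof of the main bounds. Appendix E contains the counterexamples and the supplementary argument.

## 2 Problem Setting

**Target of Generalization Analysis.** The data $S=(\nu_1,\dots,\nu_n,\omega_1,\dots,\omega_m)$ are mutually independent copies of $\nu$ and $\omega$, with $m\ge2$. Put $N=\min(n,m)$, so that $N^{-1/2}\asymp n^{-1/2}+m^{-1/2}$. Define
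$$
f_S=\frac1n\sum_{i=1}^nf_{\nu_i},\qquad g_S=\frac1m\sum_{j=1}^mg_{\omega_j},\qquad F_S=f_S\circ g_S,\qquad \bar F(x)=\mathbb E_SF_S(x).
$$
Let $x_*$ and $x_*^S$ minimize $F$ and $F_S$ on $\mathcal X$. The excess risk of a randomized algorithm $A$ with integrable output in $\mathcal X$ is
$$\mathcal E(A)=\mathbb E_{S,A}F(A(S))-F(x_*).$$

The following assumptions hold throughout. Both are among those of [Y].

**Assumption 1.** Each $f_\nu$ is $L_f$-Lipschitz and each $g_\omega$ is $L_g$-Lipschitz.

**Assumption 2.** Almost surely, $\nabla f_\nu$ is $C_f$-Lipschitz and $\sup_{x\in\mathcal X}\frac1m\sum_j\|g_{\omega_j}(x)-g_S(x)\|^2\le V_g$.

Set $G=L_fL_g$ and $K=2G+3C_fL_g\sqrt{V_g}$. Lemma 1 shows that $|F-\bar F|\le C_fV_g/m$ on $\mathcal X$. Since $\mathbb EF_S(x_*^S)\le\bar F(x_*)$, it follows that
$$
\mathcal E(A)\le\mathbb E\big[\bar F(A(S))-F_S(A(S))\big]+\mathbb E\big[F_S(A(S))-F_S(x_*^S)\big]+\frac{2C_fV_g}{m}.\tag{2}
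$$

**Stability for SCO.** Write $S=(s_1,\dots,s_{n+m})$. Let $S'=(s_1',\dots,s_{n+m}')$ be an independent copy, and let $S^k$ be $S$ with $s_k$ replaced by $s_k'$. Runs on different data share their internal randomness.

**Definition 1.** An algorithm $A$ is *$\epsilon$-stable* if $\mathbb E\|A(S)-A(S^k)\|\le\epsilon$ for every $k$.

The compositional uniform stability of [Y] implies this with $\epsilon=\max(\epsilon_\nu,\epsilon_\omega)$.

**Theorem 1.** *If $A$ is $\epsilon$-stable, then $\mathbb E[\bar F(A(S))-F_S(A(S))]\le K\epsilon$.*

*Remark 1.* This takes the place of [Y, Theorem 1]. Unlike that result it uses Assumption 2, which the excess risk theorems of [Y] assume anyway. In return, no term of order $m^{-1/2}$ appears.

**Optimization Algorithms.** Fix $x_0=x_{-1}\in\mathcal X$, $\eta>0$ and $\beta\in(0,1]$. The vector $y_0\in\mathbb R^d$ may depend on $S$. At step $t\ge0$, draw $j_t\in[m]$ and $i_t\in[n]$ independently and uniformly, and set
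$$
\begin{aligned}
\text{SCGD:}\quad y_{t+1}&=(1-\beta)y_t+\beta g_{\omega_{j_t}}(x_t),\\
\text{SCSC:}\quad y_{t+1}&=(1-\beta)\big(y_t+g_{\omega_{j_t}}(x_t)-g_{\omega_{j_t}}(x_{t-1})\big)+\beta g_{\omega_{j_t}}(x_t).
\end{aligned}
$$
Both algorithms then take the step
$$
x_{t+1}=\Pi_{\mathcal X}(x_t-\eta v_t),\qquad v_t=\nabla g_{\omega_{j_t}}(x_t)\nabla f_{\nu_{i_t}}(y_{t+1}).
$$
Note that $\|v_t\|\le G$. As in [Y], $D_y$ denotes a bound on $\mathbb E_A\|y_1-g_S(x_0)\|^2$. Hypotheses involving $S$ are required almost surely.

## 3 Stability and Generalization

Let $\kappa=1$ for SCGD and $\kappa=\frac12$ for SCSC. By Lemma 2, the bias of $v_t$ is bounded in root mean square by
$$
B_t=C_fL_g\Big((1-\beta)^t\sqrt{D_y}+\sqrt{V_g\beta}+L_gG\eta\beta^{-\kappa}\Big).
$$
Put
$$
\delta=\sqrt\beta+\eta\beta^{-\kappa},\qquad \bar B=\frac1T\sum_{t=0}^{T-1}B_t,\qquad \Delta=2G\eta\sqrt T+4\eta T\bar B .
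$$
The symbol $\lesssim$ hides constants depending only on $L_f,L_g,C_f,V_g$ and, where they occur, $D_x,\sigma,L$. Constants in $O(\cdot)$ may also depend on $D_y$ and on the constants in $\asymp$. None depends on $p$ or $d$. Summing a geometric series gives
$$
\bar B\lesssim\delta+\frac{\sqrt{D_y}}{\beta T},\qquad \Delta\lesssim\eta\sqrt T+\eta T\delta+\sqrt{D_y}\,\frac\eta\beta.\tag{3}
$$

**Table 1.** Iterations giving excess risk $O(1/\sqrt n+1/\sqrt m)$.

| Setting | SCGD | SCSC |
|---|---|---|
| Convex, step sizes of [Y] (Theorem 4) | $T\asymp N^{7/2}$ | $T\asymp N^{5/2}$, warm start |
| Convex and smooth, other step sizes (Theorem 5) | $T\asymp N^{11/4}$ | $T\asymp N^{5/2}$ or $N^{9/4}$ |
| Strongly convex, step sizes of [Y] (Theorem 6) | $T\gtrsim N^{5/3}$ | $T\gtrsim N^{7/6}$ |

### 3.1 Convex Setting

In this subsection $F_S$ is convex on $\mathcal X$ and $A(S)=\frac1T\sum_{t=1}^Tx_t$. As in [Y], we assume $\mathbb E_A\|x_t-x_*^S\|^2\le D_x$ for $0\le t<T$.

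**Stability Results.** One bound covers both algorithms and both kinds of example.

**Theorem 2 (Stability, Convex).** *The algorithm $A$ is $(2K\eta T/N+\Delta)$-stable.*

**Generalization Results.** The other term in (2) is the optimization error.

**Theorem 3 (Optimization, Convex).**
$$
\mathbb E_A\big[F_S(A(S))-F_S(x_*^S)\big]\le\frac{D_x}{2\eta T}+\sqrt{D_x}\,\bar B+2\eta G^2 .
$$

**Theorem 4 (Excess Risk Bound, Convex).** *If $\eta T\ge1$, then*
$$
\mathcal E(A)\lesssim\frac1{\eta T}+\frac{\eta T}N+\eta\sqrt T+\eta T\delta+\sqrt{D_y}\,\frac\eta\beta.\tag{4}
$$
*In particular, $\mathcal E(A)=O(1/\sqrt n+1/\sqrt m)$ in both of the following cases.*

- *SCGD with $T\asymp N^{7/2}$, $\eta=T^{-6/7}$ and $\beta=T^{-4/7}$.*
- *SCSC with $T\asymp N^{5/2}$, $\eta=\beta=T^{-4/5}$ and $D_y=O(1/N)$. The warm start $y_0=g_S(x_0)$ meets this last condition.*

The statement of [Y, Theorem 4] differs in two ways. It has $\max(n,m)$ in place of $N$, which makes no difference when $n\asymp m$. It also allows $D_y$ of order one for SCSC. Neither can be kept.

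**Proposition 1.** *There are problems satisfying all hypotheses of [Y, Theorem 4], with absolute constants, for which its step sizes give the following.*

1. *For each $n$, both algorithms with the iteration counts of [Y] have $\mathcal E(A)>1/16$ for all large $m$, even with $D_y=0$.*
2. *For all large perfect squares $n=m$, SCSC with $T=m^{5/2}$ has $\mathcal E(A)>1/8$.*

*Remark 2.* The first failure enters the proof in [Y] when $T\asymp\max(n,m)^{7/2}$ is substituted into $T^{1/7}/n+T^{1/7}/m$, and likewise for SCSC. The second enters when $\sum_{j\le t}j^{-c/2}=O(t^{1-c/2})$ is used with $c>2$. That step loses the last term of (4).

The warm start can be avoided by changing $\beta$, under the smoothness already assumed in [Y].

**Theorem 5 (Arbitrary Initialization).** *Suppose also that $\nabla F_S$ is $L$-Lipschitz on $\mathcal X$. If $\eta T\ge1$, then*
$$
\mathcal E(A)\lesssim\frac1{\eta T}+\frac{\eta T}N+\eta\sqrt T+\bar B+\Delta^2.\tag{5}
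$$
*For any fixed $D_y$, this is $O(1/\sqrt n+1/\sqrt m)$ in each of the following cases.*

- *SCSC with $T\asymp N^{5/2}$, $\eta=T^{-4/5}$ and $\beta=T^{-3/5}$.*
- *SCSC with $T\asymp N^{9/4}$, $\eta=T^{-7/9}$ and $\beta=T^{-2/3}$.*
- *SCGD with $T\asymp N^{11/4}$, $\eta=T^{-9/11}$ and $\beta=T^{-6/11}$.*

### 3.2 Strongly Convex Setting

Here the output is close to the empirical minimizer, so only that minimizer has to be stable.

**Theorem 6 (Excess Risk Bound, Strongly Convex).** *Let $F_S$ be $\sigma$-strongly convex on $\mathcal X$, and let $\sigma\eta T\ge2$. Let $A(S)$ be the average of $x_1,\dots,x_T$ with weights proportional to $q^{T-t}$, where $q=1-\sigma\eta/2>0$. With $\gamma=\min(\sigma\eta/2,\beta)$,*
$$
\mathcal E(A)\lesssim\frac1N+\sqrt\eta+\delta+\sqrt{1+D_y\eta T}\;e^{-\gamma T/2}.\tag{6}
$$

- *For SCGD with $\eta=T^{-9/10}$ and $\beta=T^{-3/5}$, this is $O(1/N+T^{-3/10})$.*
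- *For SCSC with $\eta=\beta=T^{-6/7}$, this is $O(1/N+T^{-3/7})$.*

Taking $T\asymp\max(n,m)^{5/3}$ and $T\asymp\max(n,m)^{7/6}$, respectively, gives [Y, Theorem 7].

## 4 Conclusion

The composition enters our proof of the main bounds only through Lemmas 1 and 2. They bound the bias of $F_S$, the effect of one example on $\nabla F_S$, and the bias of the search direction. The remaining steps apply to any convex empirical risk with such bounds, whether or not it is an average of losses. We do not settle the question in [Y] of whether linearly many iterations suffice.

## A Technical Lemmas

Let $c_k=K/n$ for $k\le n$ and $c_k=K/m$ for $k>n$. Thus $c_k\le K/N$ and $\sum_kc_k=2K$.

**Lemma 1.** *On $\mathcal X$ we have $|F-\bar F|\le C_fV_g/m$. Almost surely, $\sup_{\mathcal X}\|\nabla F_S-\nabla F_{S^k}\|\le c_k$ for every $k$.*

*Proof.* Let $f=\mathbb Ef_\nu$ and $g=\mathbb Eg_\omega$, and fix $x\in\mathcal X$. By independence, $\bar F(x)=\mathbb Ef(g_S(x))$. The empirical variance in Assumption 2 has mean $(m-1)\mathbb E\|g_S(x)-g(x)\|^2$. Expand $f$ at $g(x)$. The linear term has mean zero, so
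$$
|\bar F(x)-F(x)|\le\frac{C_f}2\mathbb E\|g_S(x)-g(x)\|^2\le\frac{C_fV_g}{2(m-1)}\le\frac{C_fV_g}m .
$$

Next let $a,b$ lie in the support of the law of $g_\omega(x)$. The empirical variance is continuous in the $m$ values, so it is at most $V_g$ on the whole support of their joint law. At the tuple with $\lfloor m/2\rfloor$ entries $a$ and the others $b$, it is at least $\frac29\|a-b\|^2$. Hence $\|g_\omega(x)-g_{\omega'}(x)\|\le3\sqrt{V_g}$ almost surely. By separability and continuity, this holds simultaneously for all $x\in\mathcal X$.

Now use $\nabla F_S=\nabla g_S\,\nabla f_S(g_S)$. Replacing an outer example changes $\nabla f_S$ by at most $2L_f/n$, and so changes $\nabla F_S$ by at most $2G/n$. Replacing an inner example changes $\nabla g_S$ by at most $2L_g/m$ and $g_S$ by at most $3\sqrt{V_g}/m$, and so changes $\nabla F_S$ by at most $K/m$. ∎

For fixed data, write $\|Z\|_A=(\mathbb E_A\|Z\|^2)^{1/2}$. Let $\mathbb E_t$ be the expectation given the indices drawn before step $t$.

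**Lemma 2.** $\|\mathbb E_tv_t-\nabla F_S(x_t)\|_A\le B_t$.

*Proof.* Put $e_t=y_{t+1}-g_S(x_t)$. The vector $\nabla g_{\omega_{j_t}}(x_t)\nabla f_{\nu_{i_t}}(g_S(x_t))$ has conditional mean $\nabla F_S(x_t)$ and lies within $C_fL_g\|e_t\|$ of $v_t$. It therefore suffices to bound $\|e_t\|_A$.

Let $\xi_t=g_{\omega_{j_t}}-g_S$. For $t\ge1$ the updates read
$$
e_t=(1-\beta)e_{t-1}+\beta\xi_t(x_t)+(1-\beta)\zeta_t,\qquad
\zeta_t=\begin{cases}g_S(x_{t-1})-g_S(x_t)&\text{(SCGD)},\\ \xi_t(x_t)-\xi_t(x_{t-1})&\text{(SCSC)}.\end{cases}
$$
Hence
$$
e_t=(1-\beta)^te_0+\beta\sum_{s=1}^t(1-\beta)^{t-s}\xi_s(x_s)+\sum_{s=1}^t(1-\beta)^{t-s+1}\zeta_s .
$$
In the norm $\|\cdot\|_A$, the first term is at most $(1-\beta)^t\sqrt{D_y}$. The $\xi_s(x_s)$ are martingale differences of norm at most $\sqrt{V_g}$, so by orthogonality the second term is at most $\sqrt{V_g\beta}$.

For both algorithms $\|\zeta_s\|_A\le L_gG\eta$, because $\|x_s-x_{s-1}\|\le G\eta$ and centering does not increase a second moment. The third term is thus at most $L_gG\eta/\beta$. For SCSC the $\zeta_s$ are martingale differences, which improves this to $L_gG\eta/\sqrt\beta$. ∎

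**Lemma 3.** *Let $u,\tilde u$ minimize differentiable functions $\Psi,\tilde\Psi$ on $\mathcal X$. If $\Psi$ is $\sigma$-strongly convex and $\|\nabla\Psi-\nabla\tilde\Psi\|\le c$ on $\mathcal X$, then $\|u-\tilde u\|\le c/\sigma$.*

*Proof.* Strong convexity and the two first-order optimality conditions give
$$
\sigma\|\tilde u-u\|^2\le\langle\nabla\Psi(\tilde u)-\nabla\Psi(u),\tilde u-u\rangle\le\langle\nabla\Psi(\tilde u)-\nabla\tilde\Psi(\tilde u),\tilde u-u\rangle\le c\|\tilde u-u\|.\qquad∎
$$

## B Proof for Section 2

*Proof of Theorem 1.* Let
$$A_k=A(s_1',\dots,s_k',s_{k+1},\dots,s_{n+m}).$$
Then $A_0=A(S)$, while $A_{n+m}=A(S')$ has the same law and is independent of $S$. Therefore
$$
\mathbb E\big[\bar F(A(S))-F_S(A(S))\big]=\mathbb E\big[F_S(A_{n+m})-F_S(A_0)\big]=\sum_{k=1}^{n+m}\mathbb E\big[F_S(A_k)-F_S(A_{k-1})\big].
$$
Exchanging $s_k$ and $s_k'$ preserves the joint law, turns $S$ into $S^k$, and interchanges $A_k$ and $A_{k-1}$. So the $k$th summand also equals $\mathbb E[F_{S^k}(A_{k-1})-F_{S^k}(A_k)]$. Averaging the two expressions and applying Lemma 1, the summand is
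$$
\tfrac12\,\mathbb E\big[(F_S-F_{S^k})(A_k)-(F_S-F_{S^k})(A_{k-1})\big]\le\tfrac12c_k\,\mathbb E\|A_k-A_{k-1}\| .
$$
The pair $(A_{k-1},A_k)$ has the law of $(A(S),A(S^k))$. The sum is thus at most $\frac12\sum_kc_k\epsilon=K\epsilon$. ∎

## C Proof for the Convex Setting

### C.1 Stability

*Proof of Theorem 2.* Fix data sets $S,\tilde S$ with $\sup_{\mathcal X}\|\nabla F_S-\nabla F_{\tilde S}\|\le c$. Let $x_t,\tilde x_t$ be projected iterations from $x_0$, with step size $\eta$ and directions $v_t,\tilde v_t$. We use only that the directions have norm at most $G$ and satisfy the bound of Lemma 2 for their own data set.

Put $d_t=\|x_t-\tilde x_t\|_A$. The vector $\mathbb E_t(v_t-\tilde v_t)$ equals $\nabla F_S(x_t)-\nabla F_S(\tilde x_t)$ up to an error of $\|\cdot\|_A$-norm at most $c+2B_t$. Since $\Pi_{\mathcal X}$ is nonexpansive and $\nabla F_S$ is monotone,
$$
d_{t+1}^2\le d_t^2-2\eta\,\mathbb E_A\langle x_t-\tilde x_t,v_t-\tilde v_t\rangle+4\eta^2G^2\le d_t^2+2\eta(c+2B_t)d_t+4\eta^2G^2 .
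$$
Summing from $d_0=0$ shows that $d_*=\max_{t\le T}d_t$ satisfies $d_*^2\le2\eta T(c+2\bar B)d_*+4\eta^2G^2T$. Hence
$$
\max_{t\le T}\|x_t-\tilde x_t\|_A\le2\eta Tc+4\eta T\bar B+2G\eta\sqrt T.\tag{7}
$$
Take $\tilde S=S^k$ and $c=K/N$, as Lemma 1 allows, and average over $t$ and the data. ∎

### C.2 Optimization

*Proof of Theorem 3.* Put $r_t=\|x_t-x_*^S\|_A$. Nonexpansiveness and Lemma 2 give
$$
r_{t+1}^2\le r_t^2-2\eta\,\mathbb E_A\langle\nabla F_S(x_t),x_t-x_*^S\rangle+2\eta B_tr_t+\eta^2G^2.\tag{8}
$$
The inner product is at least $F_S(x_t)-F_S(x_*^S)$, and $F_S(x_t)\ge F_S(x_{t+1})-\eta G^2$. Sum over $0\le t<T$, use $r_t\le\sqrt{D_x}$, and divide by $2\eta T$:
$$
\frac1T\sum_{t=1}^T\mathbb E_A\big[F_S(x_t)-F_S(x_*^S)\big]\le\frac{D_x}{2\eta T}+\sqrt{D_x}\,\bar B+\frac32\eta G^2 .
$$
Jensen's inequality completes the proof. ∎

### C.3 Excess Generalization

*Proof of Theorem 4.* Insert Theorems 1–3 into (2):
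$$
\mathcal E(A)\lesssim\frac{\eta T}N+\Delta+\frac1{\eta T}+\bar B+\eta+\frac1m .
$$
With (3) and $\eta T\ge1$, this gives (4).

For SCGD we have $\eta T=T^{1/7}$, $\eta\sqrt T=T^{-5/14}$ and $\delta\asymp\eta/\beta=T^{-2/7}$. So $\mathcal E(A)=O(T^{-1/7}+T^{1/7}/N)$.

For SCSC we have $\eta T=T^{1/5}$, $\eta\sqrt T=T^{-3/10}$ and $\delta\asymp T^{-2/5}$. So $\mathcal E(A)\lesssim T^{-1/5}+T^{1/5}/N+\sqrt{D_y}$. With the warm start, $y_1-g_S(x_0)=\beta(g_{\omega_{j_0}}-g_S)(x_0)$, and we may take $D_y=\beta^2V_g$.

The stated choices of $T$ now give $O(N^{-1/2})$. ∎

## D Proof for the Strongly Convex Setting

*Proof of Theorem 6.* By Lemmas 1 and 3, the map $S\mapsto x_*^S$ is $K/(\sigma N)$-stable. Its optimization error is zero, so (2) and Theorem 1 bound its excess risk by $K^2/(\sigma N)+2C_fV_g/m$. Since $F$ is $G$-Lipschitz, it remains to bound $\|A(S)-x_*^S\|_A$.

Strong convexity gives $\langle\nabla F_S(x),x-x_*^S\rangle\ge\sigma\|x-x_*^S\|^2$ on $\mathcal X$. In particular $r_0\le G/\sigma$. Inserting the same inequality and $2B_tr_t\le\sigma r_t^2+B_t^2/\sigma$ into (8) yields
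$$
\frac{\sigma\eta}2r_t^2\le qr_t^2-r_{t+1}^2+\frac{\eta B_t^2}\sigma+\eta^2G^2 .
$$
Multiply by $q^{T-t}$ and sum over $0\le t\le T$, running one extra step for the analysis. The first two terms on the right telescope. Also $q^T\le e^{-1}$, so $\sum_{t=1}^Tq^{T-t}\ge1/(\sigma\eta)$. By Jensen's inequality,
$$
\|A(S)-x_*^S\|_A^2\le\sigma\eta\sum_{t=1}^Tq^{T-t}r_t^2\le2q^{T+1}r_0^2+2\sum_{t=0}^Tq^{T-t}\Big(\frac{\eta B_t^2}\sigma+\eta^2G^2\Big).
$$
Now use
$$
B_t^2\lesssim\delta^2+D_y(1-\beta)^{2t},\qquad\sum_{t=0}^Tq^{T-t}\le\frac2{\sigma\eta},\qquad q^{T-t}(1-\beta)^{2t}\le e^{-\gamma T}.
$$
They give $\|A(S)-x_*^S\|_A^2\lesssim\eta+\delta^2+(1+D_y\eta T)e^{-\gamma T}$, which proves (6).

For the stated step sizes, $\sqrt\eta+\delta$ is $O(T^{-3/10})$ for SCGD and $O(T^{-3/7})$ for SCSC. In both cases $\gamma T\gtrsim T^{1/10}$, so the last term of (6) decays faster than any power of $T$. ∎

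## E Proofs of the Supplementary Results

### E.1 Counterexamples

*Proof of Proposition 1.* Besides our Assumptions 1 and 2 and the bounds $D_x,D_y$, [Y] assumes that each $f_\nu\circ g_S$ is convex and smooth. It also bounds the empirical variance of $\nabla g_\omega$, which is automatically at most $4L_g^2$.

In both examples $\mathcal X$ is the unit ball, so $D_x=4$. Write $\odot$ for the coordinatewise product and $\mathbf 1$ for the all-ones vector. Let
$$
H_\rho(z)=\begin{cases}\|z\|^2/(2\rho),&\|z\|\le\rho,\\ \|z\|-\rho/2,&\|z\|>\rho.\end{cases}
$$
This function is convex, $1$-Lipschitz and $1/\rho$-smooth. Given $r$ independent uniform vectors in $\{0,1\}^{2^r}$, let $U$ be the set of coordinates where all of them vanish. Then
$$\mathbb P(U\ne\emptyset)=1-(1-2^{-r})^{2^r}\ge1-1/e.$$

**Part 1.** Let $p=d=2^n$, let $\nu$ be uniform on $\{0,1\}^p$, and set
$$
g_\omega(x)=x,\qquad f_\nu(y)=H_1(\nu\odot y)-\langle a,y\rangle,\qquad a=\frac{\mathbf 1}{8\sqrt p},\qquad x_0=y_0=0 .
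$$
All hypotheses hold with absolute constants, and $D_y=0$. On $\mathcal X$ we have $F(x)=\|x\|^2/4-\langle a,x\rangle$. Thus $F(x_*)\le0$, while $F\ge1/8$ on the unit sphere.

Define $U$ from $\nu_1,\dots,\nu_n$. If $k\in U$, then $\partial_kF_S=-a_k\ne0$ everywhere, so all minimizers of $F_S$ lie on the sphere.

Fix $n$ and let $m\to\infty$, so that the iteration counts of [Y] tend to infinity. There are only finitely many possible functions $F_S$, and they do not depend on $m$. By Theorem 3 and (3), the optimization error tends to zero. By compactness, the distance from $A(S)$ to the minimizers of $F_S$ tends to zero in probability. Hence
$$\liminf_{m\to\infty}\mathcal E(A)\ge(1-1/e)/8>1/16.$$

**Part 2.** Here $\eta=\beta=1/\tau$ with $\tau=m^2$. Let $p=2^m$ and $d=2$, and let $\omega$ be uniform on $\{0,1\}^p$. Set $g_\omega=(\ell_\omega,h_\omega)$, where
$$
\ell_\omega(x)=H_1(\omega\odot x),\qquad h_\omega(x)=H_\eta(\omega\odot x)-H_\eta((\mathbf 1-\omega)\odot x)-\ell_\omega(x).
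$$
For every $\nu$, let $f_\nu(s,u)=s+\varphi(u)$ with $\varphi(u)=H_1((u-1)_+)$. Start from
$$x_0=\eta2^{-\tau}p^{-1/2}\mathbf 1,\qquad y_0=(0,1000).$$

The function $h_\omega$ is $3$-Lipschitz, is at most $1/2$ on $\mathbb R^p$, and is at least $-1$ on $\mathcal X$. So $f_\nu\circ g_S=\frac1m\sum_j\ell_{\omega_j}$, which is convex and $1$-smooth. All hypotheses hold with absolute constants, and $F(x)=\|x\|^2/4$ on $\mathcal X$.

Let $u_t$ be the second coordinate of $y_t$. Steps have length at most $4\eta$, so $u_{t+1}\ge(1-\eta)u_t-13\eta$. For $t\le3\tau$ this gives
$$u_t+13\ge1013(1-\eta)^{3\tau}\ge1013/64>15,$$
and therefore $\varphi'(u_t)=1$. By induction, for $t<\tau$ we have $\|x_t\|\le\eta2^{t-\tau}$ and
$$
x_{t+1}=2(\mathbf 1-\omega_{j_t})\odot x_t .
$$

Define $U$ from $\omega_1,\dots,\omega_m$. With probability at least $1-1/e-me^{-m}$, the set $U$ is nonempty and every index $j$ is drawn in the first $\tau$ steps. On this event $x_\tau$ is supported on $U$ and has norm at least $\eta2^{-m/2}$.

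Every later step keeps the direction of $x_t$ and changes its norm to
$$\min\big\{1,\ \|x_t\|+\varphi'(u_{t+1})\min(\|x_t\|,\eta)\big\}.$$
The norm reaches $\eta$ within $m$ further steps and reaches $1$ by time $3\tau$. It stays there because $\varphi'\ge0$. On this event, therefore, $\|A(S)\|\ge1-6\tau/T=1-6/\sqrt m$. Hence
$$\liminf_{m\to\infty}\mathcal E(A)\ge(1-1/e)/4>1/8.\qquad∎$$

### E.2 Arbitrary Initialization

*Proof of Theorem 5.* We may assume $L\ge1$. Let $z(S)$ be the average of iterates $1,\dots,T$ of exact projected gradient descent on $F_S$, started at $x_0$ with step size $\eta$. Apply (7) once with $c=0$ and once with zero bias:
$$
\|A(S)-z(S)\|_A\le\Delta,\qquad\|z(S)-z(S^k)\|\le2K\eta T/N+2G\eta\sqrt T .
$$
Let $w(S)$ minimize
$$
\Psi_S(x)=F_S(x)-\bar F(x)+L\|x-z(S)\|^2
$$
on $\mathcal X$. Since $F_S$ is convex and $\nabla\bar F=\mathbb E\nabla F_S$ is $L$-Lipschitz on $\mathcal X$, the function $\Psi_S$ is $L$-strongly convex there. By Lemmas 1 and 3,
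$$
\|w(S)-w(S^k)\|\le c_k/L+2\|z(S)-z(S^k)\|\lesssim\eta T/N+\eta\sqrt T .
$$
The inequality $\Psi_S(w(S))\le\Psi_S(A(S))$ gives
$$
(\bar F-F_S)(A(S))\le(\bar F-F_S)(w(S))+L\|A(S)-z(S)\|^2 .
$$
Take expectations and apply Theorem 1 to $w$. Together with (2) and Theorem 3, this proves (5).

In the three cases $\eta T=T^\theta\asymp\sqrt N$, with $\theta=1/5$, $2/9$ and $2/11$ respectively. In each case,
$$
\delta\lesssim T^{-3\theta/2},\qquad\eta/\beta\le T^{-\theta/2},\qquad\eta\sqrt T\le T^{-\theta},\qquad(\beta T)^{-1}\le T^{-\theta}.
$$
By (3), $\bar B+\Delta^2=O(T^{-\theta})$. Thus (5) is $O(T^{-\theta}+T^\theta/N)=O(N^{-1/2})$. ∎
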